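# U-PROCESSES: SHARP TAIL BOUNDS

Claude

*Autonomous unpublished manuscript*

The degenerate part of a $U$-process of order two, indexed by a Euclidean class with envelope 1 and exponent $V$, is shown to have a supremum exceeding $nt$ with probability at most $Kt^{V-1/2}e^{-t/2}$, for $t\ge1$. The constant depends on neither the sample size nor the distribution. The exponential rate is best possible, and so is the power of $t$ when $V$ is an integer. The best exponential rate is also found for such classes of degenerate kernels subject to $\sup_xP|f(x,\cdot)|\le\nu$. It agrees with the rate suggested by the limit distribution if and only if $\nu\ge1/3$.

*Key words and phrases.* $U$-statistics, Euclidean classes, exponential inequality, relative entropy, chaining.

## 1. Introduction

The worst-case tail of the supremum of an empirical process is known up to a constant factor. Dvoretzky, Kiefer and Wolfowitz (1956) treated the empirical distribution function. Talagrand (1994) showed that a class of sets whose $\mathscr L^1$ covering numbers are uniformly of order $\varepsilon^{-V}$ satisfies

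$$\mathbb P\{\sqrt n\,\|P_n-P\|\ge y\}\le Ky^{2V-1}e^{-2y^2},\qquad y\ge1.$$

In this paper we prove a corresponding theorem for degenerate $U$-processes.

Let $\xi_1,\xi_2,\dots$ be independent observations from a distribution $P$ on $\mathscr X$. A kernel is a bounded, measurable, symmetric function on $\mathscr X\otimes\mathscr X$. For a kernel $f$, and $n\ge2$, write

$$S_n(f)=\sum_{1\le i\ne j\le n}f(\xi_i,\xi_j),\qquad \tilde f(x,y)=f(x,y)-Pf(x,\cdot)-Pf(\cdot,y)+P\otimes Pf,$$

and put $W_n(f)=S_n(\tilde f)/n$. The kernel is degenerate if $f=\tilde f$. A class $\mathscr F$ of functions bounded in absolute value by 1 is Euclidean, with constants $A\ge1$ and $V\ge0$, if for every probability measure $\mu$ and every $0<\varepsilon\le1$ it can be covered by at most $A\varepsilon^{-V}$ balls of $\mathscr L^1(\mu)$ radius $\varepsilon$ with centers in $\mathscr F$.

These objects come from Nolan and Pollard (1987), cited below as NP. Their rates of convergence rest on two hypotheses: the Euclidean property, and a bound on $\sup_xP|f(x,\cdot)|$. They observed that the tails involved look exponential rather than Gaussian. We ask exactly how heavy a tail each of the two hypotheses permits.

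For the first hypothesis the answer is Theorem 10. Every Euclidean class of kernels with envelope 1 satisfies

$$\mathbb P\Big\{\sup_{\mathscr F}|W_n(f)|\ge t\Big\}\le K(A,V)\,t^{V-1/2}e^{-t/2},\qquad t\ge1,$$

for all $n$ and all $P$. For each integer $V$ there is a class that attains this order.

For the second hypothesis the answer is Theorem 8. If the kernels are also degenerate, with $\sup_xP|f(x,\cdot)|\le\nu\le1$, then the tail is at most $Ke^{-\theta t}$ for each $\theta<1/\gamma(\nu)$, where

$$\gamma(\nu)=\sup_{s>0}\ 4s^{-2}\log(1-\nu+\nu\cosh s).$$

No $\theta>1/\gamma(\nu)$ works in general. The weighted chi-square limit of $W_n(f)$ has weights at most $\nu$ in absolute value, which suggests the rate $1/(2\nu)$. That suggestion is correct precisely when $\nu\ge1/3$. As $\nu\to0$ the true rate grows only like $\log(1/\nu)$. We do not determine the polynomial factor for $\nu<1$, and our constants $K$ are not explicit.

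Exponential bounds for degenerate $U$-processes go back to Arcones and Giné (1993, 1994). For Euclidean classes, Major (2006) proved a bound $Ke^{-\alpha t}$ with an unspecified universal $\alpha$, along with refinements for small variance. Related inequalities are due to Giné, Latała and Zinn (2000), Houdré and Reynaud-Bouret (2003), Adamczak (2006), Clémençon, Lugosi and Vayatis (2008) and Minsker and Yao (2026). To our knowledge none of these gives the best constant in the exponent, without which the polynomial factor cannot be seen. The deviation principles of Eichelsbacher and Schmock (2002, 2003) give logarithmic asymptotics for a fixed $P$.

Sharp constants have been available when the statistic is essentially a squared norm. Pinelis (1994) gives the rate $1/2$ for the upper tail with one nonnegative definite degenerate kernel bounded by 1. Talagrand's theorem covers kernels $g(x)g(y)$ built from $\pm1$-valued functions. A general bounded kernel has no such structure, and symmetrization by itself loses a constant factor in the exponent.

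Our approach is to control a single kernel by relative entropy, and to reserve symmetrization for remainders so small that constants no longer matter. The entropy argument conditions on successive observations, as in the correlation rounding of Raghavendra and Tan (2012) and Jain, Koehler and Risteski (2019). It compares successive entropies in the manner of Lacker (2022). For the polynomial factor we show that only kernels close to rank one contribute. We treat those by a local change of measure, following the broad plan of Talagrand (1994).

Section 2 contains the basic inequalities. Section 3 finds the exponential rates, and Section 4 the polynomial factor. Section 5 records the facts about covering numbers that are used along the way.

To avoid measurability questions we take all classes to be countable. We use linear functional notation for expectations. Unless an envelope is specified, Euclidean means Euclidean for the envelope 1.

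## 2. Inequalities

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $P$, or to $P\otimes P$ for functions of two variables. A kernel $f$ also acts as an operator, $(fv)(x)=P[f(x,\cdot)v]$.

Write $H(Q|R)$ for relative entropy, and $H(Q)$ for $H(Q|P)$. If $Q$ is a probability measure with density $1+u$ with respect to $P$, then $Q\otimes Q\tilde f=\langle u,\tilde fu\rangle=\langle u,fu\rangle$. For $|f|\le1$ and $D=\|u\|_1$ we therefore have

$$Q\otimes Q\tilde f\le D^2\qquad\text{and}\qquad H(Q)\ge\tfrac12D^2+\tfrac1{36}D^4.\tag{1}$$

The second inequality is the refinement of Pinsker's inequality due to Kullback (1967, corrected 1970).

*Entropy inequality.* A bound on the mean of a kernel under each product measure implies a bound on its moment generating function for every sample size.

**LEMMA 2.** *Let $f$ be a kernel with $|f|\le1$. Suppose that $c>0$ and $b\ge0$ satisfy*

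$$Q\otimes Q\tilde f\le cH(Q)+b\quad\text{for every probability measure }Q.\tag{3}$$

*Then, for $0\le\theta<1/c$,*

$$\mathbb P\exp(\theta W_n(f))\le e^{\theta bn}\left(\frac{e^{-c\theta}}{1-c\theta}\right)^{2/c^2}.$$

**PROOF.** Let $\mathbb M$ be the probability measure whose density with respect to $P^n$ is proportional to $\exp(\theta W_n(f))$. It is exchangeable, and

$$\log\mathbb P\exp(\theta W_n(f))=\theta\,\mathbb MW_n(f)-H(\mathbb M|P^n).$$

Put $m=\mathbb M\tilde f(\xi_1,\xi_2)-b$ and $\tau=(n-1)m$, so that $\mathbb MW_n(f)\le\tau+bn$. We may assume $m>0$, for otherwise the assertion is immediate.

Let $Q_k$ be the conditional distribution under $\mathbb M$ of $\xi_{k+1}$, given $\xi_1,\dots,\xi_k$. Put $h_k=\mathbb MH(Q_k)$. The chain rule gives $H(\mathbb M|P^n)=h_0+\dots+h_{n-1}$.

For $k\le n-2$, let $R_k$ be the conditional distribution of $(\xi_{k+1},\xi_{k+2})$ given the same variables. By exchangeability both its marginals equal $Q_k$. Hence

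$$h_k+h_{k+1}=\mathbb MH(R_k|P\otimes P)=2h_k+\mathbb MH(R_k|Q_k\otimes Q_k).$$

In particular the $h_k$ increase. The signed measure $R_k-Q_k\otimes Q_k$ has zero marginals, so it gives the same integral to $\tilde f$ as to $f$. Apply Pinsker's inequality to that integral, and (3) to $Q_k\otimes Q_k\tilde f$. After taking expectations we get

$$m\le ch_k+\sqrt{2(h_{k+1}-h_k)}.$$

Set $x_k=(m-ch_k)^+$. Whenever $x_{k+1}>0$, the last inequality implies $x_{k+1}\le x_k-cx_k^2/2$, and hence $1/x_{k+1}\ge1/x_k+c/2$. Since $x_0\le m$, it follows that $x_k\le m/(1+ckm/2)$ for all $k\le n-1$. Consequently

$$c\sum_{k=0}^{n-1}h_k\ge\int_0^{n-1}\Big(m-\frac m{1+cym/2}\Big)dy=\tau-\frac2c\log\Big(1+\frac{c\tau}2\Big).$$

With $z=c\tau/2$ we have shown that

$$\log\mathbb P\exp(\theta W_n(f))\le\theta bn+2c^{-2}\big[\log(1+z)-(1-c\theta)z\big].$$

The bracket is at most $-\log(1-c\theta)-c\theta$. □

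By (1), every kernel with $|f|\le1$ satisfies (3) with $c=2$ and $b=0$.

**COROLLARY 4.** *If $|f|\le1$, then $\mathbb P\exp(\theta W_n(f))\le e^{-\theta}(1-2\theta)^{-1/2}$ for $0\le\theta<1/2$.*

The right-hand side is the moment generating function of $\chi_1^2-1$, which is the limit distribution for a product of two fair signs. Jabin and Wang (2018) obtained a bound uniform in $n$ for sufficiently small $\theta$.

*Nonnegative classes.* The next bound is standard.

**LEMMA 5.** *Let $\mathscr G$ be a Euclidean class of functions with $0\le g\le1$ and $Pg\le\mu$. Put $Y=\sup_{\mathscr G}\sum_{i\le n}g(\xi_i)$. There is a constant $K=K(A,V)$ such that, for $\beta\ge0$,*

$$\mathbb Pe^{\beta Y}\le\exp\big(e^\beta(2n\mu+K\log2n)\big).$$

**PROOF.** The variable $Y$ is self-bounding, so $\log\mathbb Pe^{\beta Y}\le(e^\beta-1)\mathbb PY$ [Boucheron, Lugosi and Massart (2013), Theorem 6.12]. To bound $\mathbb PY$, symmetrize and then approximate $\mathscr G$ within $1/n$ in $\mathscr L^1(P_n)$. With $L=\log(An^V)$, the maximal inequality for finitely many Rademacher sums gives

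$$\mathbb PY\le n\mu+2+2\mathbb P\sqrt{2LY}\le n\mu+2+\tfrac12\mathbb PY+4L.\qquad\square$$

*Small classes.* A Euclidean class of kernels with small second moments has exponential moments of high order.

**LEMMA 6.** *Given $M>0$, $A$ and $V$, there exist $\delta_0>0$ and $K$ with the following property. If $\mathscr R$ is a Euclidean class of kernels with constants $A$ and $V$, and $P\otimes Pr^2\le\delta_0$ for every $r$ in $\mathscr R$, then*

$$\mathbb P\exp\Big(M\sup_{\mathscr R}|W_n(r)|\Big)\le K\quad\text{for all }n\ge2.$$

**PROOF.** We use the symmetrization of NP, Section 2. Take a sample $x_1,\dots,x_{2n}$ from $P$ and independent fair signs $\sigma_i$. Put $T_n^0r=\sum_{i\ne j}\sigma_i\sigma_jr_{ij}$, where

$$r_{ij}=r(x_{2i},x_{2j})-r(x_{2i},x_{2j-1})-r(x_{2i-1},x_{2j})+r(x_{2i-1},x_{2j-1}).$$

Let $T_n$ be counting measure on the $4n(n-1)$ pairs involved. The proof of NP's Lemma 1 represents $S_n(\tilde r)$ as a conditional expectation of $T_n^0\tilde r$, which equals $T_n^0r$. By Jensen's inequality it is enough to bound $\mathbb Pe^{MX}$, where $X=\sup|T_n^0r|/n\le4n$.

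Condition on the $x_i$, and put $\tau=\sup(T_nr^2)^{1/2}/n$. Corollary 4 of NP, applied to $\pm r$, states that

$$\mathbb P_\sigma\{|T_n^0r|\ge y\}\le4\exp\big(-y/(13(T_nr^2)^{1/2})\big).$$

Thus $T_n^0/n$ has subexponential increments for the pseudometric $(T_n(r-r')^2)^{1/2}/n$. The covering numbers for that pseudometric are at most $A(8/\varepsilon^2)^V$, for $\varepsilon\le2$. Chaining in the Orlicz norm for $e^x-1$ [van der Vaart and Wellner (1996), Corollary 2.2.5] bounds the conditional norm of $X$ by $K(A,V)\,\tau(1+\log(1/\tau))$ when $\tau\le1$. So there is an $\eta=\eta(M,A,V)>0$ such that $\mathbb P_\sigma e^{MX}\le2$ whenever $\tau\le\eta$. It follows that

$$\mathbb Pe^{MX}\le2+e^{4Mn}\,\mathbb P\{\tau>\eta\}.$$

The unordered pairs from $\{1,\dots,2n\}$ split into $2n-1$ perfect matchings. Therefore $n\tau^2/4$ is at most an average of $2n-1$ variables, each of which is a supremum of sums of $n$ independent values of $r^2$. The class of all $r^2$ is Euclidean (Lemma 19). Jensen's inequality and Lemma 5 give

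$$\mathbb P\{\tau>\eta\}\le\exp\big(-\beta n\eta^2/4+e^\beta(2n\delta_0+K\log2n)\big).$$

Choose $\beta$ so that $\beta\eta^2/4=4M+2$, and then $\delta_0=e^{-\beta}/2$. The resulting bound for $e^{4Mn}\mathbb P\{\tau>\eta\}$ is $\exp(-n+Ke^\beta\log2n)$, which is bounded in $n$. □

By rescaling, the lemma also applies to any other constant envelope.

## 3. Exponential rates

Taking a supremum over a Euclidean class costs nothing in the exponential rate.

**THEOREM 7.** *Let $\mathscr F$ be a Euclidean class of kernels, each satisfying (3) with the same $c$ and $b$. For $0<\theta<1/c$ there is a constant $K=K(A,V,c,\theta)$ such that*

$$\mathbb P\exp\Big(\theta\sup_{\mathscr F}W_n(f)\Big)\le Ke^{\theta bn}.$$

**PROOF.** Choose conjugate exponents $p,q>1$ with $p\theta<1/c$. Let $\mathscr R$ consist of the differences $f-f'$ for which $\|f-f'\|_1\le\varepsilon$. By Lemmas 6 and 19 we can fix $\varepsilon=\varepsilon(A,V,q\theta)$ so that $\mathbb P\exp(q\theta\sup_{\mathscr R}|W_n|)\le K$.

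Let $\mathscr F^*$ be an $\varepsilon$-net for $\mathscr F$ in $\mathscr L^1(P\otimes P)$, with at most $A\varepsilon^{-V}$ members. Then $\sup_{\mathscr F}W_n\le\max_{\mathscr F^*}W_n+\sup_{\mathscr R}|W_n|$. Apply Hölder's inequality, and then Lemma 2 at $p\theta$ to each member of $\mathscr F^*$. □

We can now find the rate under the hypothesis that NP used in their Theorem 9.

**THEOREM 8.** *Let $0<\nu\le1$. Let $\mathscr F$ be a Euclidean class of degenerate kernels with $\sup_xP|f(x,\cdot)|\le\nu$ for each $f$. If $0<\theta<1/\gamma(\nu)$, then*

$$\mathbb P\Big\{\sup_{\mathscr F}|S_n(f)|\ge nt\Big\}\le K(A,V,\nu,\theta)\,e^{-\theta t}\quad\text{for all }n\ge2,\ t>0.$$

*For $\theta>1/\gamma(\nu)$ no such bound holds, even for a suitable $P$ and a single kernel. Moreover $\gamma(\nu)=2\nu$ for $\nu\ge1/3$, while $\gamma(\nu)>2\nu$ for $\nu<1/3$, and $\gamma(\nu)\log(1/\nu)\to1$ as $\nu\to0$.*

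The work lies in finding the best $c$ in (3).

**LEMMA 9.** *If $f$ is a degenerate kernel with $|f|\le1$ and $\sup_xP|f(x,\cdot)|\le\nu\le1$, then $Q\otimes Qf\le\gamma(\nu)H(Q)$ for every $Q$.*

**PROOF.** Put $a=\nu/2$. For a set $B$ write $\alpha(B)=\min(PB,1-PB)$. Degeneracy forces the positive and negative parts of $f(x,\cdot)$ each to have integral at most $a$. It also lets us replace a set by its complement, at the cost of a sign. Thus $|(f1_B)(x)|\le\alpha(B)\wedge a$. The function $f1_B$ has mean zero, so

$$|\langle1_{B'},f1_B\rangle|\le\alpha(B')\,(\alpha(B)\wedge a).$$

By symmetry we may take $B'$ to be the set with the smaller $\alpha$. Writing $\alpha$ and $\alpha'$ for the two values, we get

$$|\langle1_{B'},f1_B\rangle|\le(\alpha\wedge a)(\alpha'\wedge a)+a(\alpha\wedge\alpha'-a)^+.$$

We may suppose that $Q$ has a density $w$. Let $w^*$ be its decreasing rearrangement on $(0,1)$, and put $\Delta(v)=w^*(v)-w^*(1-v)$ for $0<v<1/2$. For almost every $v$, the set of $y>0$ for which $\alpha\{w>y\}>v$ has Lebesgue measure $\Delta(v)$. Insert $w=\int_0^\infty1\{w>y\}\,dy$ into $\langle w,fw\rangle$ to obtain

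$$Q\otimes Qf\le q:=\Big(\int_0^a\Delta\Big)^2+a\int_a^{1/2}\Delta^2.$$

Assume $q>0$. Let $\bar\Delta$ be the function obtained by replacing $\Delta$, on $(0,a)$, by its average over that interval. Because $\Delta$ decreases,

$$q=a\int_0^{1/2}\bar\Delta\Delta=a\int_0^{1/2}\bar\Delta^2\qquad\text{and}\qquad a\sup\bar\Delta\le\sqrt q.$$

For $\beta>0$, define $\psi$ on $(0,1)$ by $\psi(v)=-\psi(1-v)=\beta a\bar\Delta(v)$ for $v<1/2$. Put $s=\beta\sqrt q$. Then

$$\int\psi w^*=\beta q,\qquad|\psi|\le s,\qquad\int\psi^2=\nu s^2.$$

Since $(\cosh y-1)/y^2$ increases with $|y|$,

$$\int e^\psi=\int\cosh\psi\le1+\nu(\cosh s-1)\le\exp(\gamma(\nu)s^2/4).$$

The variational inequality for entropy now gives

$$H(Q)=\int w^*\log w^*\ge\int\psi w^*-\log\int e^\psi\ge\beta q-\gamma(\nu)\beta^2q/4.$$

Take $\beta=2/\gamma(\nu)$. □

**PROOF OF THEOREM 8.** The upper bound follows from Lemma 9 and Theorem 7, applied to $\mathscr F$ and to $-\mathscr F$.

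For the converse, let $g$ take each of the values $\pm1$ with probability $\nu/2$, and vanish otherwise. The kernel $f(x,y)=g(x)g(y)$ satisfies the hypotheses. Let $\Lambda(s)=\log(1-\nu+\nu\cosh s)$, with convex conjugate $\Lambda^*$.

For $0<x<1$, the event $\{\sum g(\xi_i)\ge nx\}$ has probability $\exp(-n\Lambda^*(x)+o(n))$, by Cramér's theorem. On that event $S_n(f)\ge n(nx^2-1)$. A tail bound $Ke^{-\theta t}$ would therefore force $\Lambda^*(x)\ge\theta x^2$. This inequality extends to all $x$, because $\Lambda^*$ is even, increases on $[0,1]$, and is infinite beyond 1. By duality $\Lambda(s)\le s^2/(4\theta)$, that is, $\theta\le1/\gamma(\nu)$.

It remains to evaluate $\gamma$; the calculations are familiar from the study of sub-Gaussian variables. We have $\Lambda(s)=\nu s^2/2+\nu(1-3\nu)s^4/24+O(s^6)$. So $\gamma(\nu)\ge2\nu$, with strict inequality when $\nu<1/3$. When $\nu\ge1/3$, the power series of $e^{\Lambda(s)}$ is dominated term by term by that of $e^{\nu s^2/2}$, because $1\cdot3\cdots(2k-1)\ge3^{k-1}$.

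Finally put $L=\log(1/\nu)$. For $s\le L/2$ we have $\Lambda(s)/s^2\le\sqrt\nu$. For all $s>0$, the difference between $\Lambda(s)$ and $(s-L)^+$ is at most $\log2$ in absolute value. The maximum of $4(s-L)^+/s^2$ equals $1/L$. Hence $\gamma(\nu)=1/L+O(1/L^2)$. □

## 4. The polynomial factor

In this section the kernels need not be degenerate. The letter $C$ denotes absolute constants, and $K$ denotes constants that depend only on $A$ and $V$. Both may change from line to line.

**THEOREM 10.** *Let $\mathscr F$ be a Euclidean class of kernels with envelope 1 and constants $A$ and $V$. For every $P$, every $n\ge2$ and every $t\ge1$,*

$$\mathbb P\Big\{\sup_{\mathscr F}|S_n(\tilde f)|\ge nt\Big\}\le Kt^{V-1/2}e^{-t/2}.$$

The proof has three parts. Theorem 7 gives a rate better than $1/2$ when $t$ is comparable to $n$. It does the same for kernels whose largest eigenvalue stays away from 1. The remaining kernels are nearly of rank one, and we divide them into $O(t^V)$ cells of radius $O(1/t)$. Within a cell the process behaves like the square of a single standardized sum, which accounts for the factor $t^{-1/2}e^{-t/2}$. The quartic term in (1) absorbs the errors of that approximation.

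Define $\lambda(f)=\sup\{\langle v,\tilde fv\rangle:\|v\|_2\le1\}$. Because $\tilde f$ is an orthogonal projection of $f$, we have $\lambda(f)\le\|\tilde f\|_2\le1$.

**LEMMA 11.** *For each $\delta$ in $(0,1)$ there is a $c<2$ such that (3) holds, with $b=0$, for every kernel with $|f|\le1$ and $\lambda(f)\le1-\delta$.*

**PROOF.** Let $Q$ have density $1+u$ and finite entropy. Put $D=\|u\|_1$ and $v=u(1+u/3)^{-1/2}$. The inequality $(1+u)\log(1+u)-u\ge u^2/(2+2u/3)$ gives $\|v\|_2^2\le2H(Q)$. By Cauchy–Schwarz, $\|u\|_1\le\|v\|_2$ and

$$\|u-v\|_1\le\|v\|_2\,\big\|(1+u/3)^{1/2}-1\big\|_2\le\|v\|_2\sqrt{D/3}.$$

Since $|\tilde f|\le4$,

$$\langle u,\tilde fu\rangle=\langle v,\tilde fv\rangle+\langle u-v,\tilde f(u+v)\rangle\le2H(Q)\big(1-\delta+5\sqrt D\big).$$

This suffices when $D\le\delta^2/100$. For larger $D$ use the bound $\langle u,\tilde fu\rangle\le2H(Q)/(1+D^2/18)$, which follows from (1). □

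We next construct the cells, for $1\le t<n$. Let $J\ge1$ be the smallest integer with $4^Jt\ge n$, so that

$$\sqrt{n/t}\le2^J\le2\sqrt{n/t}.$$

For $0\le j\le J$ choose a subclass $\mathscr F_j$, with at most $A(4^jt)^V$ members, that approximates $\mathscr F$ within $4^{-j}/t$ in $\mathscr L^1(P\otimes P)$. Fix a nearest-point map onto each $\mathscr F_j$. Applying these maps in succession attaches to each $f$ a chain $f_J,f_{J-1},\dots,f_0$ with

$$\|f-f_J\|_1\le1/n,\qquad\|f_j-f_{j-1}\|_1\le4^{1-j}/t,\qquad\|f-f_0\|_1\le2/t.$$

A cell $\mathscr C$ is a nonempty set consisting of all $f$ with a given $f_0$. Let $N_j(\mathscr C)$ be the number of distinct $f_j$ that arise from $\mathscr C$. Give the cell the weight

$$w(\mathscr C)=\prod_{j=1}^JN_j(\mathscr C)^{2^{-j}}\ge1.$$

Each member of $\mathscr F_j$ is counted in at most one cell. Hölder's inequality therefore gives

$$\sum_{\mathscr C}w(\mathscr C)\le|\mathscr F_0|^{2^{-J}}\prod_{j=1}^J|\mathscr F_j|^{2^{-j}}\le A\,16^Vt^V.\tag{12}$$

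**LEMMA 13.** *There exist an absolute constant $\kappa$ in $(0,1)$, and $\delta=\delta(A,V)$ in $(0,1/2)$, with the following property. If $\lambda(f)>1-\delta$ for all $f$ in $\mathscr F$, and $4/\delta\le t\le\kappa n$, then every cell satisfies*

$$\mathbb P\Big\{\sup_{\mathscr C}W_n(f)\ge t\Big\}\le Kw(\mathscr C)\,t^{-1/2}e^{-t/2}.$$

**PROOF.** We impose finitely many smallness conditions on $\delta$ and $\kappa$ as we go. The constants $C$ do not depend on $\delta$.

*Removing the leading term.* Put $\lambda=\lambda(f_0)$. The operator $\tilde f_0$ is compact and self-adjoint, so it has an eigenfunction $g$ with eigenvalue $\lambda$ and $Pg^2=1$. Take the version for which $\lambda g=\tilde f_0g$ everywhere. Then $Pg=0$ and $|g|\le4/\lambda\le8$. For $f$ in $\mathscr C$, and for $f=f_0$, define

$$r_f(x,y)=\tilde f(x,y)-\lambda g(x)g(y),$$

and abbreviate $r_{f_0}$ to $r_0$. We have $r_0g=0$ and $\|r_0\|_2^2\le1-\lambda^2\le2\delta$. Also $\|r_f-r_0\|_2^2\le2\|f-f_0\|_1\le\delta$, so $\|r_f\|_2^2\le6\delta$. The $r_f$ are degenerate. By Lemma 19 they form a Euclidean class for the envelope 36, with constants depending only on $A$ and $V$.

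Choose $\delta$ so small that Lemma 6, with $M=36$, applies to this class under every distribution for which the second moments of the $r_f$ are at most $24\delta$. Put

$$Z=n^{-1/2}\sum_ig(\xi_i),\qquad R=\sup_{\mathscr C}S_n(r_f)/n.$$

Then $\sup_{\mathscr C}W_n\le\lambda Z^2+R$. For integers $0\le k\le t/2$ let

$$B_k^\pm=\{t-k-1\le\lambda Z^2<t-k,\ \pm Z>0\}.$$

If $\sup_{\mathscr C}W_n\ge t$, then $R>t/2$, or $\lambda Z^2\ge t$, or one of the events $B_k^\pm\cap\{R>k\}$ occurs. By Lemma 6 the first possibility has probability at most $Ke^{-18t}$.

*Change of measure.* Fix $k$ and a sign. Put $z=\pm\sqrt{(t-k)/\lambda}$ and $m=z/\sqrt n$, so that

$$t/2\le nm^2\le2t\le2\kappa n.$$

Let $Q$ have density proportional to $e^{sg}$, with $s$ chosen to make $Qg=m$. Since $g$ is standardized and bounded by 8, Taylor expansion shows that this is possible when $\kappa$ is a small enough absolute constant. It also shows that $1/2\le s/m\le2$, that $\operatorname{var}_Qg\ge1/2$, and that the density has the form $1+u$ with

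$$u=mg+\omega,\qquad|\omega|\le Cm^2,\qquad|u|\le C|m|\le1.$$

In particular $Q\le2P$. Because $r_0g=0$ and $\langle u,g\rangle=m$,

$$Q\otimes Q\tilde f_0=\lambda m^2+\langle\omega,r_0\omega\rangle,\qquad|\langle\omega,r_0\omega\rangle|\le C\sqrt\delta\,m^4.$$

Moreover $\|u\|_1\ge|m|/8$. So (1) provides an absolute constant $c_0>0$ such that, for $\delta$ small enough,

$$H(Q)\ge\tfrac12\lambda m^2+2c_0m^4.$$

Write $\mathbb Q$ for $Q^n$. It follows that

$$\frac{dP^n}{d\mathbb Q}=\exp\big(-nH(Q)-s\sqrt n(Z-z)\big)\le\exp\Big(-\frac{t-k}2-2c_0nm^4-s\sqrt n(Z-z)\Big).\tag{14}$$

Notice that $|s|\sqrt n$ lies between two absolute multiples of $\sqrt t$.

Let $I$ be a set of indices that omits at least $\lfloor n/3\rfloor$ of them. Apply the Berry–Esseen theorem to the omitted summands of $Z$. Since $t\le n$, every interval $E$ of length at most $C/\sqrt t$ satisfies

$$\mathbb Q\{Z\in E\mid\xi_i,\ i\in I\}\le Ct^{-1/2}.\tag{15}$$

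Take $k=0$ and $I$ empty. Split the event $\{s\sqrt n(Z-z)\ge0\}$ according to the integer part of $s\sqrt n(Z-z)$, and sum the bounds from (14) and (15). Doing so for both signs gives

$$\mathbb P\{\lambda Z^2\ge t\}\le Ct^{-1/2}e^{-t/2}.$$

Now return to a general $k$, and write $B$ for $B_k^\pm$. On $B$ we have $|Z-z|\le C/\sqrt t$. We will prove that

$$\mathbb Q(1_Be^R)\le Kw(\mathscr C)\,t^{-1/2}\exp(2c_0nm^4).\tag{16}$$

Together with (14) this yields

$$\mathbb P(B\cap\{R>k\})\le Kw(\mathscr C)\,t^{-1/2}e^{-(t-k)/2}e^{-k}.$$

Summation over $k$ and the two signs will then finish the proof.

*Decomposition under $Q$.* Let $r_f^Q$ be the degenerate projection of $r_f$ with respect to $Q$, and put $\ell_f(x)=Qr_f(x,\cdot)-Q\otimes Qr_f$. Then

$$S_n(r_f)/n=(n-1)\,Q\otimes Qr_f+2(1-1/n)\sum_i\ell_f(\xi_i)+S_n(r_f^Q)/n.$$

The first term is controlled by

$$n|Q\otimes Qr_f|=n\big|\langle\omega,r_0\omega\rangle+\langle u,(f-f_0)u\rangle\big|\le C\sqrt\delta\,nm^4+C.$$

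Divide the indices into three blocks, each of size at least $\lfloor n/3\rfloor$. Let $I$ range over the six sets that are either a block or a union of two blocks. Write $S_I$ for the sum over pairs of distinct indices in $I$. Then $S_n$ equals the sum of the three $S_I$ for unions, minus the three for blocks. Hence

$$R\le C+C\sqrt\delta\,nm^4+\sum_IR_I,\qquad R_I=2\sup_{\mathscr C}\Big|\sum_{i\in I}\ell_f(\xi_i)\Big|+\sup_{\mathscr C}|S_I(r_f^Q)|/n.$$

Each $R_I$ depends only on the observations in $I$. Hölder's inequality followed by (15) gives

$$\mathbb Q\Big(1_B\prod_Ie^{R_I}\Big)\le\prod_I\big(\mathbb Q1_Be^{6R_I}\big)^{1/6}\le Ct^{-1/2}\max_I\mathbb Qe^{6R_I}.$$

Fix $I$, and define

$$Y_0=\Big|\sum_I\ell_{f_0}(\xi_i)\Big|,\qquad Y_1=\sup_{\mathscr C}\Big|\sum_I(\ell_f-\ell_{f_0})(\xi_i)\Big|,\qquad Y_2=\sup_{\mathscr C}|S_I(r_f^Q)|/n.$$

Then $\mathbb Qe^{6R_I}$ is at most the geometric mean of the three quantities $\mathbb Qe^{36Y_0}$, $\mathbb Qe^{36Y_1}$ and $\mathbb Qe^{36Y_2}$.

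Since $Q\otimes Qr_f^2\le24\delta$, Lemma 6 gives $\mathbb Qe^{36Y_2}\le K$. For the other two we use the elementary bound $\mathbb Qe^X\le\exp(e^L\mathbb QX^2)$, valid when $\mathbb QX=0$ and $|X|\le L$.

The function $Qr_0(x,\cdot)$ equals $(r_0\omega)(x)$. It is bounded by $Cm^2$, and its second moment under $Q$ is at most $C\delta m^4$. Therefore

$$\mathbb Qe^{36Y_0}\le2\exp(C\delta nm^4).$$

*Chaining.* If $d=f-f'$, then $\ell_f-\ell_{f'}=du-Q(du)$, where $du$ denotes the operator $d$ applied to $u$. Put $d^\circ(x)=P|d(x,\cdot)|$. Then

$$|du|\le C|m|d^\circ,\qquad d^\circ\le2,\qquad Qd^\circ\le2\|d\|_1.$$

Following the chains, we get $Y_1\le U_1+\dots+U_J+U$. Here $U_j$ is the maximum of $|\sum_I(\ell_{f_j}-\ell_{f_{j-1}})(\xi_i)|$ over the $N_j(\mathscr C)$ links at level $j$, and $U=\sup_{\mathscr C}|\sum_I(\ell_f-\ell_{f_J})(\xi_i)|$.

For a link at level $j$, the centered function $36\cdot2^j(\ell_{f_j}-\ell_{f_{j-1}})$ is bounded by $C2^J|m|\le C$. Its variance under $Q$ is at most $C4^jm^24^{-j}/t\le C/n$. Thus

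$$\mathbb Q\exp(36\cdot2^jU_j)\le CN_j(\mathscr C).$$

For $d=f-f_J$ we have $Qd^\circ\le2/n$, so

$$U\le C|m|\Big(2+\sup_{\mathscr C}\sum_Id^\circ(\xi_i)\Big).$$

The functions $d^\circ/2$ form a Euclidean class, by Lemma 19. Lemma 5, with $\beta=C2^J|m|\le C$, gives

$$\mathbb Q\exp(36\cdot2^JU)\le\exp(K\log n).$$

Combine these bounds by Hölder's inequality, with weights $2^{-1},\dots,2^{-J}$ for the $U_j$ and $2^{-J}$ for $U$:

$$\mathbb Qe^{36Y_1}\le Cw(\mathscr C)\exp(K2^{-J}\log n).$$

Because $2^{-J}\le2|m|$ and $\log n\le4n^{1/4}$, the last exponent is at most $Kn^{1/4}|m|$. That in turn is at most $c_0nm^4+K$.

Collecting the factors, we have

$$\mathbb Q(1_Be^R)\le Kw(\mathscr C)\,t^{-1/2}\exp\big((C\sqrt\delta+c_0)nm^4\big).$$

For $\delta$ small enough this is (16). □

**PROOF OF THEOREM 10.** It suffices to bound $\mathbb P\{\sup W_n\ge t\}$, because $-\mathscr F$ has the same Euclidean constants as $\mathscr F$. Take $\kappa$ and $\delta$ from Lemma 13 for the constants $2^VA$ and $V$, which serve for every subclass of $\mathscr F$. By enlarging $K$ we may assume $t\ge4/\delta$.

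Suppose first that $t>\kappa n$. From (1) and the inequality $D^4\ge2\kappa D^2-\kappa^2$, every kernel in $\mathscr F$ satisfies (3) with

$$1/c=\tfrac12+\kappa/18,\qquad b=c\kappa^2/36.$$

Theorem 7, with $\theta=\frac12+\kappa/24$, gives

$$\mathbb P\{\sup W_n\ge t\}\le K\exp(-\theta t+\kappa^2n/36)\le K\exp\big(-(\tfrac12+\kappa/72)t\big).$$

This is at most $Kt^{V-1/2}e^{-t/2}$.

Now suppose that $t\le\kappa n$. By Lemma 11 and Theorem 7, the subclass on which $\lambda(f)\le1-\delta$ contributes at most $Ke^{-\theta t}$, for some $\theta=\theta(\delta)>1/2$. Divide the complementary subclass into cells, apply Lemma 13 to each cell, and sum by means of (12). □

**EXAMPLE 17.** The bound of Theorem 10 has the right order for each integer $V$. For $V=0$, take the product of two fair signs and let $n\to\infty$.

For $V\ge1$, let $P$ be uniform on the torus $(\mathbb R/\mathbb Z)^V$. Let $\chi$ equal $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$, extended periodically. For rational $a$ in $[0,\frac14]^V$ define

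$$g_a(x)=\prod_{k=1}^V\chi(x_k-a_k),\qquad f_a(x,y)=g_a(x)g_a(y).$$

These kernels are degenerate and bounded by 1. As a function of any one $a_k$, the value $f_a(x,y)$ has variation bounded by an absolute constant $C$, with jump locations that do not depend on the other coordinates of $a$. Given a probability measure $\mu$, we can therefore cut each parameter axis into $O(V/\varepsilon)$ intervals, within each of which a change of that coordinate moves $f_a$ by at most $\varepsilon/V$ in $\mathscr L^1(\mu)$. So the class is Euclidean with exponent $V$.

As $n\to\infty$, the finite-dimensional distributions of $W_n(f_a)$ converge to those of $Z_a^2-1$. The $Z_a$ are jointly standard normal, with correlations

$$\rho(a,b)=\prod_k(1-4|a_k-b_k|)\le1-4|a-b|_\infty.$$

Put $y=\sqrt{t+1}$, and let $\bar\Phi$ denote the normal tail function. Considering $Z_a+Z_b$, we find

$$\mathbb P\{Z_a>y,\ Z_b>y\}\le\bar\Phi\Big(y\sqrt{2/(1+\rho)}\Big)\le\bar\Phi(y)\exp(-t|a-b|_\infty).$$

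Take a grid with rational spacing between $L/t$ and $2L/t$. For $L=L(V)$ large enough, the sum of the last bound over the grid points $b\ne a$ is at most $\bar\Phi(y)$. Bonferroni's inequality then gives, for $t\ge1$,

$$\liminf_{n\to\infty}\mathbb P\Big\{\sup_aS_n(f_a)\ge nt\Big\}\ge\tfrac12\Big(\frac t{8L}\Big)^V\bar\Phi(y)\ge c(V)\,t^{V-1/2}e^{-t/2},$$

with $c(V)>0$.

**EXAMPLE 18.** If a Euclidean class of kernels takes values in $[0,1]$, apply Theorem 10 to the kernels $2f-1$. For $t\ge1$ the result is

$$\mathbb P\Big\{\sup_{\mathscr F}|S_n(\tilde f)|\ge nt\Big\}\le Kt^{V-1/2}e^{-t}.$$

For indicators of symmetric sets from a class of Vapnik–Červonenkis dimension $d$, the covering bound of Haussler (1995) allows $V=d$, with $K$ depending only on $d$.

The cross-validation problem in NP's Example 11 leads to the degenerate projections of the kernels $\varphi((x-y)/\sigma)$. Here $\varphi$ is even and of bounded variation; scale it to take values in $[0,1]$, and let $\sigma$ range over the positive rationals. For every probability measure $\mu$, the path traced out by these kernels in $\mathscr L^1(\mu)$ has length at most the total variation of $\varphi$. Thus $V=1$. The supremum over all these bandwidths therefore exceeds $nt$ with probability at most $K\sqrt t\,e^{-t}$, where $K$ depends only on that total variation.

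## 5. Covering numbers

The following facts are variants of those in Section 5 of NP. We record them because the proofs above need constants that do not depend on $P$.

**LEMMA 19.** *Let $\mathscr F$ be a Euclidean class of kernels with constants $A$ and $V$. Every subclass is Euclidean with constants $2^VA$ and $V$. Each of the classes*

$$\{(f-f')/2\},\qquad\{f^2\},\qquad\{\tilde f/4\},\qquad\{x\mapsto P|f(x,\cdot)|\},$$

*with $f$ and $f'$ ranging over $\mathscr F$, is Euclidean with constants depending only on $A$ and $V$. Adding one fixed function to every member of a class does not change its $\mathscr L^1$ distances.*

**PROOF.** For a subclass, cover $\mathscr F$ by balls of radius $\varepsilon/2$, and select a member of the subclass from each ball that meets it. For differences, approximate the two terms separately. For squares, use $|f^2-h^2|\le2|f-h|$.

If $\mu$ has marginals $\mu_1$ and $\mu_2$, then

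$$\mu|\tilde f-\tilde h|\le(\mu+\mu_1\otimes P+P\otimes\mu_2+P\otimes P)|f-h|.$$

So a cover of $\mathscr F$ for the average of these four measures gives a cover of $\{\tilde f/4\}$ for $\mu$. Similarly, for a probability measure $\mu$ on $\mathscr X$, the $\mathscr L^1(\mu)$ distance between $P|f(x,\cdot)|$ and $P|h(x,\cdot)|$ is at most $\mu\otimes P|f-h|$. The final assertion is immediate. □
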